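\documentclass[journal,onecolumn,letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{The Trade-off Between Iterations and Measurements for Node-Based Recovery Algorithms in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many measurements a verification-based algorithm needs if it must finish in $\ell$ parallel iterations and the sensing graph can be designed freely. Let the signal have length $n$ and, on average, $k$ non-zero elements, and let $\ln^{(\ell)}$ be the $\ell$-fold logarithm. For $\ell\ge2$ and $\ln^{(\ell)}k\to\infty$, we show that the peeling decoder that knows the support (the Genie) needs exactly $(1+o(1))\min\{n,\,k\ln^{(\ell)}k/(\ln2)^2\}$ measurements. The converse holds for every graph, whatever its degrees and cycles. For $n$ polynomial in $k$, the Sarvotham--Baron--Baraniuk algorithm attains the same value without knowing the support, whereas the Xu--Hassibi algorithm needs $\Theta(\min\{n,\,k(\ln k)^{1/\ell}\})$ measurements. When $k$ is linear in $n$, the optimal number of iterations is $\log^*n+O(1)$.
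\end{abstract}

\section{Introduction}
In compressive sensing, a signal of length $n$ with about $k$ non-zero elements is recovered from $m<n$ linear measurements \cite{D06,CRT06}. The measurements are described by a bipartite \textit{sensing graph}. \textit{Verification-based} (VB) algorithms decode on this graph by fixing some signal elements in each iteration and subtracting them from the measurements. The authors of \cite{EBL10} analyzed four such algorithms: LM \cite{LM05}, SBB \cite{SBB06}, a parallel version of XH \cite{XH07}, and a benchmark called the \textit{Genie}, which is told the support. For random regular graphs, they tracked the density $\alpha^{(\ell)}$ of non-zero elements that are unverified after $\ell$ iterations, and found the \textit{success threshold} below which $\alpha^{(\ell)}\to0$.

Later work raised these thresholds with irregular \cite{EBL12} and spatially coupled \cite{KP10} graphs, with no limit on $\ell$. The number of iterations has been studied for particular families of graphs. Parallel peeling on sparse random graphs takes $\Theta(\ln\ln n)$ iterations below the threshold \cite{JMT}, and a parallel decoder on expanders takes $O(\ln k)$ \cite{MST}. The authors of \cite{SW09} bounded the number of iterations of code ensembles in terms of the gap to capacity.

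For arbitrary graphs, the closest results concern a single iteration. The Genie finishes in one iteration exactly when no non-zero element is \textit{totally disguised}, in the language of group testing. Lower bounds on the probability of such elements, with the constant $(\ln2)^2$, were developed in \cite{MT11,A19,CGHL,BSP22}. They rely on the independence of the signal elements. After one iteration the unverified elements are no longer independent, and a designer can correlate them with short cycles and large degrees. We know of no earlier converse that covers all graphs and quantifies the effect of further iterations.

Our main goal is to find the best possible trade-off between $m$ and $\ell$. We show that for the Genie it is
\[
m\sim\min\left\{n,\ \frac{k\ln^{(\ell)}k}{(\ln2)^2}\right\},
\]
uniformly in $\ell\ge2$ as $\ln^{(\ell)}k\to\infty$ (Theorem \ref{main}). No VB algorithm does better, and SBB does equally well for $n\le k^{O(1)}$. Thus the large gap between the thresholds of the Genie and SBB in \cite{EBL10} disappears when iterations are scarce. XH follows a different law, with $(\ln k)^{1/\ell}$ in place of $\ln^{(\ell)}k$ (Theorem \ref{xh}). Since the Genie is the iterative erasure decoder of \cite{LMSS01}, our converse also applies to every parity-check matrix on the erasure channel.

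Our main contribution is the converse. The matching graphs consist of hash tables of rapidly decreasing size, an idea we take from parallel hashing and load balancing \cite{GMV91,LW11} and from the $\Theta(k\log^{(\ell)}k)$ bound for $\ell$-round sparse set disjointness \cite{ST13}. Tables of several sizes were used for peeling in \cite{FLOS}. For XH we use witness trees, as in \cite{ACMR}.

Section \ref{back} gives the notation and two known inequalities. Sections \ref{input} and \ref{dec} describe the signal and the algorithms. Section \ref{frame} develops the analysis for arbitrary graphs, and Section \ref{ext} extends it to sparse graphs and XH. Section \ref{comp} compares the algorithms at constant density. The constructions are detailed in the Appendix.

\section{Background}\label{back}
\subsection{Sensing Graphs}
A sensing graph has a set $\V$ of $n$ variable nodes, and $m$ check nodes. As in \cite{EBL10}, all edge weights are one. We make no assumption on degrees or cycles. For $S\subseteq\V$, let $\M(S)$ be the set of checks adjacent to $S$, and let $c\cap S$ be the set of neighbors of the check $c$ in $S$. We say that $c$ \textit{isolates} $v$ in $S$ if $c\cap S=\{v\}$, and define
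\[
\Phi(S)=\{v\in S:\ \text{no check isolates $v$ in $S$}\}.
\]
The map $\Phi$ is monotone: $S\subseteq S'$ implies $\Phi(S)\subseteq\Phi(S')$.

We write $\Phi^j$, $\ln^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, and $\log^*n$ for the least $j$ with $\ln^{(j)}n\le1$. ``W.h.p.'' means with probability tending to one.

\subsection{Inequalities for Random Sets}
Let $\K$ contain each element of $\V$ independently with probability $\alpha$. An event is \textit{increasing} if it is preserved by adding elements to $\K$, and \textit{decreasing} if its complement is increasing.

\begin{fact}[Harris \cite{H60}]\label{harris}
Increasing events $E_1,E_2$ satisfy $\Pr[E_1\cap E_2]\ge\Pr[E_1]\Pr[E_2]$.
\end{fact}

\begin{fact}[Talagrand {\cite[Theorem 1.1]{T94}}]\label{tal}
There is an absolute constant $K_0$ with the following property. Let $\alpha\le1/2$, let $E$ be an increasing event of probability $\mu$, and let $\mu_v=\Pr[\K\in E,\ \K\setminus\{v\}\notin E]$. Then
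\[
\mu(1-\mu)\le K_0\ln(1/\alpha)\sum_{v:\,\mu_v>0}\frac{\mu_v}{\ln(1/\mu_v)}.
\]
\end{fact}

\section{Input Distribution}\label{input}
We use the signal model of \cite{EBL10}. The support is the random set $\K$ above, $\alpha\in(0,1)$ is the \textit{density factor}, and we put $k=\alpha n$. The density factor may depend on $n$. The non-zero values are i.i.d.\ with a continuous distribution. With probability one, different subsets of $\K$ therefore have different sums, and we assume this throughout.

To \textit{delete} a variable node means to force it to be zero. Deleting all nodes outside $W$ replaces $\K$ by $\K\cap W$, and can only make a decreasing event more likely. The next lemma lets us choose the density factor in a converse.

\begin{lemma}\label{thin}
Let $E$ be a decreasing event, let $0<a,\delta\le1/2$, and suppose that $m\le(1-2\delta)\min\{n,k/a\}$. There is a set $W\subseteq\V$ with $|W|\ge k$ and $m\le(1-\delta)|W|$, such that a random subset of $W$ with density factor $a$ lies in $E$ with probability at least $\Pr[\K\in E]-1/(\delta^2k)$.
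\end{lemma}
\begin{IEEEproof}
If $\alpha\ge a$, take $W=\V$. Otherwise, generate $\K$ by first drawing $W\subseteq\V$ with density factor $\alpha/a$, and then drawing a subset of $W$ with density factor $a$. By Chebyshev's inequality, $|W|\ge(1-\delta)k/a$ except with probability at most $1/(\delta^2k)$. Every such $W$ satisfies both size conditions. By averaging, one of them satisfies the probability bound.
\end{IEEEproof}

\section{Recovery Algorithms and Their Iterations}\label{dec}
The \textit{residual} of a check is its measurement minus the values of its verified neighbors. As in the analysis of \cite{EBL10}, iterations are parallel: all decisions use the residuals at the start of the iteration. We state the rules in the form given in \cite{EHBL12}.
\begin{itemize}
\item \textit{Zero check.} If a residual is zero, the unverified neighbors of that check are verified as zero.
\item \textit{Degree one.} If a check has exactly one unverified neighbor, that neighbor is verified with the residual.
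\item \textit{Equal checks.} Take all checks with a given non-zero residual. Nodes adjacent to some but not all of them are verified as zero. If exactly one unverified node is adjacent to all of them, it is verified with the residual.
\end{itemize}

\textbf{LM} uses the first two rules, and \textbf{SBB} uses all three. The \textbf{Genie} applies the second rule to the subgraph induced by $\K$. These three algorithms never assign a wrong value. \textbf{XH} verifies $v$ with the value $g$ if at least $\lceil\deg(v)/2\rceil\ge1$ of its checks have residual $g$.

An algorithm \textit{succeeds in $\ell$ iterations} if by then it has verified all of $\K$ and has assigned no wrong value. All residuals are then zero, and the other nodes can be set to zero.

\begin{lemma}\label{genie}
If any of the four algorithms succeeds in $\ell$ iterations, then $\Phi^\ell(\K)=\emptyset$. For the Genie this condition is also sufficient. If XH succeeds, then in addition $\sum_{v\in\K}\deg(v)\le2m$.
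\end{lemma}
\begin{IEEEproof}
Let $S_j$ be the unverified part of $\K$ after $j$ iterations of a run with no wrong value. The residual of $c$ is the sum of the signal over $c\cap S_j$. Every rule assigns either zero or a residual, and a residual equals the value of $v\in S_j$ only if the check isolates $v$ in $S_j$. Hence $S_{j+1}\supseteq\Phi(S_j)$, with equality for the Genie. Monotonicity gives the first two claims.

The sets $c\cap S_j$ decrease with $j$, so each check isolates at most one node during the whole run. XH needs at least $\deg(v)/2$ isolating checks for each $v\in\K$, which gives the last claim.
\end{IEEEproof}

The same proof covers the simplified versions of LM and SBB in \cite{EBL10}.

\section{Asymptotic Analysis over Arbitrary Graphs}\label{frame}
We first bound how fast the probability of being unverified can decay. Define
\[
H(\alpha,\delta)=\frac{(\ln2)^2}{\alpha}+7\ln\frac{8}{\alpha\delta}.
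\]

\begin{theorem}\label{tower}
Let $0<\delta<1$. Every graph with $m\le(1-\delta)n$ has a variable node $v$ such that, for all $\ell\ge1$,
\[
\Pr[v\in\Phi^\ell(\K)]\ge\frac{1}{\exp^{(\ell)}(H(\alpha,\delta))}.
\]
\end{theorem}

The proof finds a subgraph in which every node is isolated by few checks on average, in every iteration. The following lemma then passes from few isolating checks to none. It needs no independence between the checks.

\begin{lemma}\label{few}
Consider finitely many increasing events, each of probability at least $q$, and let $N$ be the number of them that fail. If $\Pr[N<t]\ge\pi>0$ for an integer $t\ge1$, then $\Pr[N=0]\ge(q\pi/t)^t$.
\end{lemma}
\begin{IEEEproof}
Add the events one by one to a group. As soon as the intersection of the group has probability below $\pi/t$, close it and start a new group. By Fact \ref{harris}, the intersection of each group has probability at least $q\pi/t$.

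Suppose that $t$ groups get closed. If $N<t$, then one of these $t$ groups contains no failing event. The union bound gives $\Pr[N<t]<\pi$, a contradiction. So there are at most $t$ groups in all, and Fact \ref{harris} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{tower}]
\textit{1) Choice of a subgraph.} Let $\eta_j=\delta2^{-j-3}$ for $j\ge0$, so that $\sum_j\eta_j=\delta/4$. Choose $W\subseteq\V$ to maximize
\[
F(W)=|W|-\Big(1+\frac\delta4\Big)|\M(W)|-\sum_{j\ge0}\eta_j\,E\big|\M(\Phi^j(\K\cap W))\big|.
\]
Since $F(\V)\ge n-(1+\delta/2)m>0$, the set $W$ is non-empty and $|\M(W)|\le|W|$.

Put $U_j=\Phi^j(\K\cap W)$, and let $I_j(v)$ be the number of checks that isolate $v$ in $U_j$. Removing $v$ from $W$ replaces $U_j$ by a subset of $U_j\setminus\{v\}$, so it reduces $|\M(U_j)|$ by at least $I_j(v)$. The inequality $F(W)\ge F(W\setminus\{v\})$ therefore gives
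\[
\Big(1+\frac\delta4\Big)\big|\{c:\ c\cap W=\{v\}\}\big|+\sum_{j\ge0}\eta_jE[I_j(v)]\le1 .
\]
We conclude that:
\begin{itemize}
\item[P1:] every check in $\M(W)$ has at least two neighbors in $W$;
\item[P2:] $E[I_j(v)]\le1/\eta_j$ for all $v\in W$ and $j\ge0$.
\end{itemize}

\textit{2) Update rule.} For $v\in W$, define
\[
p_j(v)=\Pr[v\in U_j],\qquad X_j(v)=\ln\frac1{\eta_jp_j(v)},\qquad Y_j=\max_{u\in W}X_j(u).
\]
These are finite, because $\Phi(W)=W$ by P1. Since $\eta_j\le1/8$, we have $Y_j\ge X_j(v)\ge\ln8>2$ and $p_j(v)\ge8e^{-Y_j}$.

Fix $v$ and $j$. For each check $c$ of $v$, consider the increasing event that $c$ has a neighbor in $U_j\setminus\{v\}$. By P1, its probability is at least $q=8e^{-Y_j}$. Let $N$ count the failing events, so that $N=I_j(v)$ whenever $v\in U_j$. Take $t=\lceil2e^{X_j(v)}\rceil\le3e^{X_j(v)}$. By P2 and Markov's inequality, $\Pr[I_j(v)\ge t]\le p_j(v)/2$, and hence
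\[
\Pr[N<t]\ge p_j(v)/2\ge4e^{-Y_j}.
\]
Lemma \ref{few} now gives $\Pr[N=0]\ge e^{-3Y_jt}$. The event $v\in U_{j+1}$ is the intersection of the increasing events $v\in U_j$ and $N=0$. By Fact \ref{harris},
\begin{equation}\label{rec}
X_{j+1}(v)\le X_j(v)+\ln2+9Y_je^{X_j(v)}\le10\,Y_je^{X_j(v)}.
\end{equation}
Maximizing over $v$, we also obtain
\begin{equation}\label{recY}
Y_{j+1}\le10\,Y_je^{Y_j}\le e^{3Y_j},\qquad Y_0=\ln\frac{8}{\alpha\delta}.
\end{equation}

\textit{3) First iteration.} Here we use the averaging argument of \cite{MT11,A19}. Let $s_c=|c\cap W|$ and $y_c=(1-\alpha)^{s_c-1}$. By Fact \ref{harris},
\[
p_1(v)\ge\alpha\prod_{c\in\M(\{v\})}(1-y_c).
\]
For $c\in\M(W)$ we have $s_c-1\le\alpha^{-1}\ln(1/y_c)$ and, by P1, $1-y_c\ge\alpha$. Since $\ln y\,\ln(1-y)\le(\ln2)^2$ on $(0,1)$,
\[
s_c\ln\frac1{1-y_c}\le\frac{(\ln2)^2}{\alpha}+\ln\frac1\alpha .
\]
Sum $\ln(1/p_1(v))$ over $W$ and use $|\M(W)|\le|W|$. It follows that some $v\in W$ has $\ln(1/p_1(v))\le(\ln2)^2/\alpha+2\ln(1/\alpha)$. For this node,
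\[
X_1(v)\le(\ln2)^2/\alpha+2Y_0+\ln2 .
\]

\textit{4) Later iterations.} Keep this $v$ and put $Z_j=X_j(v)+\ln(11Y_j)$. By (\ref{recY}),
\[
Z_1\le(\ln2)^2/\alpha+5Y_0+\ln22\le H(\alpha,\delta).
\]
By (\ref{rec}) and (\ref{recY}),
\[
Z_{j+1}\le10\,Y_je^{X_j(v)}+\ln11+3Y_j\le11\,Y_je^{X_j(v)}=e^{Z_j}.
\]
Thus $p_\ell(v)\ge e^{-Z_\ell}\ge1/\exp^{(\ell)}(H(\alpha,\delta))$. Finally, $U_\ell\subseteq\Phi^\ell(\K)$.
\end{IEEEproof}

As long as at most $\delta n/2$ nodes are deleted, the remaining graph satisfies the hypothesis of Theorem \ref{tower} with $\delta/2$. We can thus delete the node found by the theorem and repeat. This shows that the density $\alpha^{(\ell)}=E|\Phi^\ell(\K)|/n$ of the Genie obeys
\[
\alpha^{(\ell)}\ge\frac{\delta/2}{\exp^{(\ell)}(H(\alpha,\delta/2))}
\]
on every graph with $m\le(1-\delta)n$.

This does not yet show that failure is likely, because the unverified nodes might occur in rare, large bursts. We exclude this with the greedy restriction argument of \cite{KKL88}.

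\begin{theorem}\label{block}
There is an absolute constant $K$ such that, if $\alpha\le1/2$, $m\le(1-\delta)n$ and $\delta n\ge4$, then for all $\ell\ge1$,
\[
\Pr[\Phi^\ell(\K)=\emptyset]\le\frac{K\ln(1/\alpha)}{\delta\ln n}\,\exp^{(\ell-1)}\big(H(\alpha,\delta/2)\big).
\]
\end{theorem}
\begin{IEEEproof}
Let $\theta$ be the left side. We delete nodes one at a time. At any stage, failure is an increasing event of probability $\mu\le1-\theta$. Deleting $v$ reduces $\mu$ by the quantity $\mu_v$ of Fact \ref{tal}.

If $\max_v\mu_v\le n^{-1/2}$, then Fact \ref{tal} gives $\theta\mu\le2K_0\ln(1/\alpha)\,n\max_v\mu_v/\ln n$. Otherwise $\max_v\mu_v>n^{-1/2}\ge(\ln n)/n$. In both cases, for an absolute constant $\kappa>0$,
\[
\max_v\mu_v\ge\frac{\kappa\,\theta\ln n}{n\ln(1/\alpha)}\,\mu .
\]
Delete a maximizing node, and do so $\lfloor\delta n/2\rfloor\ge\delta n/4$ times. The failure probability is then at most $\exp\big(-\kappa\theta\delta\ln n/(4\ln(1/\alpha))\big)$. By Theorem \ref{tower} for the remaining graph, it is at least $1/\exp^{(\ell)}(H(\alpha,\delta/2))$. Taking logarithms proves the claim.
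\end{IEEEproof}

We can now state the main result. In it, $n$ and $\ell$ may depend on $k$.

\begin{theorem}\label{main}
Fix $0<\delta<1$. Suppose that $\ell\ge2$ and $L=\ln^{(\ell)}k\to\infty$, and let
\[
m_0=\min\{n,\ kL/(\ln2)^2\}.
\]
\begin{enumerate}
\item[(a)] On every graph with $m\le(1-\delta)m_0$, w.h.p.\ none of the four algorithms succeeds in $\ell$ iterations.
\item[(b)] There are graphs with $m\le(1+\delta)m_0$ on which the Genie succeeds in $\ell$ iterations w.h.p. If $n\le k^C$ for a constant $C$, the same is true for SBB.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (b) is proved in the Appendix. For (a), let $a=(\ln2)^2/((1-\delta/2)L)$. Then $m\le(1-\delta/2)\min\{n,k/a\}$. Apply Lemma \ref{thin}, with $\delta/4$, to the event $\Phi^\ell(\K)=\emptyset$. At a loss of $o(1)$ in probability, we pass to a graph with density factor $a$, with $n'\ge k$ variable nodes, and with $m\le(1-\delta/4)n'$.

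For large $L$,
\[
H(a,\delta/8)=(1-\delta/2)L+O(\ln L)\le(1-\delta/3)L.
\]
Also $\ln n'\ge\ln k=\exp^{(\ell-1)}(L)$. Theorem \ref{block} therefore bounds the probability of the event by
\[
O(\ln L)\,\frac{\exp^{(\ell-1)}((1-\delta/3)L)}{\exp^{(\ell-1)}(L)}\le O(\ln L)\,e^{-\delta L/3}\to0 .
\]
The inequality holds because $\exp^{(\ell-2)}$ has derivative at least one on $[0,\infty)$. Lemma \ref{genie} completes the proof.
\end{IEEEproof}

\section{Extension to Sparse Graphs and the XH Algorithm}\label{ext}
In the graphs of Theorem \ref{main}(b), most checks of a node are too crowded to help in the first iteration and are kept for later ones. XH cannot use such checks, because they count against its majority. We make this precise by first bounding what any algorithm can do when variable degrees are small.

\begin{theorem}\label{sparse}
Let $0<\delta<1$, $m\le(1-\delta)n$ and $D\ge8/(\alpha\delta)$. Suppose that at most $\delta n/4$ variable nodes have degree above $D$. Then for $\ell\ge1$ and $B=(D+1)^\ell$,
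\[
\Pr[\Phi^\ell(\K)=\emptyset]\le\exp(-ne^{-4B}).
\]
\end{theorem}
\begin{IEEEproof}
Delete the nodes of degree above $D$. We show that, as long as at most $\delta n/2$ nodes are deleted, there is an event that implies failure, has probability at least $e^{-3B}$, and depends on at most $2B/\alpha$ of the remaining nodes.

Let $w(s)=\alpha\sum_{i=1}^s\ln^+(1/(\alpha i))$, where $\ln^+=\max\{\ln,0\}$. Then $w(s)\le\int_0^1\ln(1/x)\,dx=1$. Among the subsets of the remaining nodes, choose $W$ to maximize
\[
|W|-\Big(1+\frac\delta4\Big)|\M(W)|-\frac\delta4\sum_cw(|c\cap W|).
\]
The maximum is at least $(1-\delta/2)n-(1+\delta/2)m>0$, so $W\ne\emptyset$. Put $s_c=|c\cap W|$. Comparing $W$ with $W\setminus\{u\}$ as before, we obtain P1 and
\begin{equation}\label{wdeg}
\sum_{c\in\M(\{u\})}\ln^+\frac1{\alpha s_c}\le\frac4{\alpha\delta}\qquad\text{for all }u\in W.
\end{equation}

For each $u\in W$ and each check $c$ of $u$, mark $\min\{s_c-1,\lceil1/\alpha\rceil\}$ other neighbors of $c$ in $W$. At least one of them is in $\K$ with probability at least $\frac14\min\{\alpha s_c,1\}$. Let $G_u$ be the event that $u\in\K$ and that this happens for every check of $u$. It implies $u\in\Phi(\K)$ and depends on at most $2(D+1)/\alpha$ nodes. By Fact \ref{harris} and (\ref{wdeg}),
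\[
-\ln\Pr[G_u]\le\ln\frac1\alpha+D\ln4+\frac4{\alpha\delta}\le3D .
\]

Let $T_0$ consist of one node of $W$. Form $T_{i+1}$ by adding to $T_i$, for each $u\in T_i$ and each check of $u$, one other neighbor of that check in $W$. Then $T_i\subseteq\Phi(T_{i+1})$ and $|T_{\ell-1}|\le(D+1)^{\ell-1}$. The event $\bigcap_{u\in T_{\ell-1}}G_u$ implies $T_0\subseteq\Phi^\ell(\K)$. By Fact \ref{harris}, it has the required probability.

Delete the nodes on which this event depends, and repeat. We obtain at least $\alpha\delta n/(8B)\ge n/B^2\ge ne^{-B}$ events on disjoint sets of nodes. They are independent, and success requires that none occurs.
\end{IEEEproof}

\begin{theorem}\label{xh}
Fix $0<\delta<1/2$ and $C\ge1$. There is a constant $R_0$ such that the following hold as $k\to\infty$, provided that $\ell\ge2$ and $R=(\ln k)^{1/\ell}\ge R_0$.
\begin{enumerate}
\item[(a)] On every graph with $m\le(1-2\delta)\min\{n,\ \delta kR/256\}$, w.h.p.\ XH does not succeed in $\ell$ iterations.
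\item[(b)] If $n\le k^C$, there are graphs with $m\le\min\{n,\ 600kR\}$ on which XH succeeds in $\ell$ iterations w.h.p.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (b) is proved in the Appendix. For (a), let $E$ be the event that $\Phi^\ell(\K)=\emptyset$ and $\sum_{v\in\K}\deg(v)\le2m$. It is decreasing and, by Lemma \ref{genie}, necessary for success. Apply Lemma \ref{thin} with $a=256/(\delta R)$ to obtain $W$, and put $D=16/(a\delta)=R/16$.

Suppose that more than $\delta|W|/4$ nodes of $W$ have degree above $D$. Since $a|W|\to\infty$, w.h.p.\ more than $a\delta|W|/8$ of them are in the support. Their total degree exceeds $2|W|>2m$, so $E$ fails.

Otherwise Theorem \ref{sparse} applies to $W$, with $B\le(R/8)^\ell\le\frac18\ln k$. It bounds the probability of $E$ by $e^{-\sqrt k}$.
\end{IEEEproof}

\section{Comparison of the Algorithms}\label{comp}
We now return to the regime of \cite{EBL10}, in which $\alpha$ is constant.

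\begin{corollary}\label{lin}
Fix $\alpha,\delta\in(0,1)$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] On every graph with $m\le(1-\delta)n$, w.h.p.\ each algorithm needs at least $\log^*n-O(1)$ iterations.
\item[(b)] On every such graph, w.h.p.\ XH needs $\Omega(\ln\ln n)$ iterations. If the graph has $O(n)$ edges, so do the other three algorithms.
\item[(c)] Let $\alpha$ be below the success threshold of the Genie, LM or SBB on random $(d_v,d_c)$-regular graphs. One can add at most $\delta n$ checks to such a graph so that w.h.p.\ the algorithm succeeds in $\log^*n+O(1)$ iterations.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(a) By monotonicity we may assume $\alpha\le1/2$. If $\ell\le\log^*n-C'$ for a large constant $C'$, then $\exp^{(\ell-1)}(H(\alpha,\delta/2))\le\ln\ln n$. The bound of Theorem \ref{block} then tends to zero.

(b) For $\ell\le\kappa\ln\ln n$ with $\kappa$ small, $R$ exceeds any prescribed constant, and Theorem \ref{xh}(a) applies with $\delta/2$. If the graph has at most $\bar dn$ edges, use Theorem \ref{sparse} with $D=\max\{8/(\alpha\delta),\,4\bar d/\delta\}$.

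(c) For every $\eta>0$, a constant number of iterations on the regular graph w.h.p.\ leaves at most $\eta n$ nodes of $\K$ unverified. This follows from $\alpha^{(\ell)}\to0$ and the concentration of the unverified fraction around $\alpha^{(\ell)}$ \cite{EHBL12}. For LM and SBB, one more use of the zero-check rule leaves at most $k'=d_vd_c\eta n$ unverified nodes in all. Call the remaining set $S$.

Add an independent copy of the graph of Lemma \ref{layers} in the Appendix, with $k'$ in place of $k$, with $s=1$ and $\varepsilon=1/2$, and with $\ell\le\log^*n$ chosen so that $L_*\le\ln^{(\ell)}k'<e^{L_*}$. It has at most $\delta n$ checks if $\eta$ is small. Extra checks never delay a verification by the three rules. After $\ell$ further iterations, the degree-one rule thus leaves a subset of $\Phi^\ell(S)$, which is empty w.h.p.
\end{IEEEproof}

Table \ref{tab} summarizes the results. We have not determined the leading constant for XH, or the exact trade-off for LM when $\alpha\to0$.

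\begin{table}[!h]
\caption{Best performance over all graphs, under the hypotheses of Theorems \ref{main} and \ref{xh} and Corollary \ref{lin}}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Measurements for $\ell$ iterations & Iterations at constant $\alpha$\\
\hline\hline
XH & $\Theta(\min\{n,\,k(\ln k)^{1/\ell}\})$ & $\Omega(\ln\ln n)$\\
\hline
SBB & $(1+o(1))\min\{n,\,k\ln^{(\ell)}k/(\ln2)^2\}$ & $\log^*n+O(1)$\\
\hline
LM & at least as many as the Genie & $\log^*n+O(1)$\\
\hline
Genie & $(1+o(1))\min\{n,\,k\ln^{(\ell)}k/(\ln2)^2\}$ & $\log^*n+O(1)$\\
\hline
\end{tabular}
\end{table}

\appendices
\section{Detailed Description of the Constructions}

\textit{\textbf{A.1. Common Setup}}

With $m=n$, we can measure each element separately, and every algorithm succeeds in one iteration. So only the second term of each minimum needs a construction.

A \textit{table of size $b$} is a set of $b$ checks, with each variable node joined to one of them uniformly at random. All these choices are independent. We bound the failure probability averaged over the graph. Some fixed graph does at least as well as the average.

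\medskip
\textit{\textbf{A.2. Layered Graphs for the Genie and SBB}}

Let $\Phi_s(S)$ be the set of nodes of $S$ that are isolated in $S$ by fewer than $s$ checks. This map is monotone, and $\Phi_1=\Phi$.

\begin{lemma}\label{layers}
Fix $0<\varepsilon<1$ and an integer $s\ge1$. There is a constant $L_*\ge1$ such that the following holds as $k\to\infty$, provided that $\ell\ge2$ and $L=\ln^{(\ell)}k\ge L_*$. There is a random graph with at most $(1+6\varepsilon)kL/(\ln2)^2$ checks such that $\Phi_s^\ell(S)=\emptyset$ w.h.p., uniformly over fixed sets $S$ with $|S|\le(1+\varepsilon)k$. If $n\le k^C$ and $s>2C$, then w.h.p.\ no two variable nodes share $s$ checks.
\end{lemma}
\begin{IEEEproof}
Let $L_j=\exp^{(j)}(L)$, so that $L_0=L$ and $L_\ell=k$. Put $k_0=(1+\varepsilon)k$, and $k_j=k_0L_j^{-1-\varepsilon}$ for $j\ge1$. For $j<\ell$ we have $L_j\le\ln k$, and so $k_j\ge k/(\ln k)^2$.

For $1\le j\le\ell$, layer $j$ consists of $d_j$ tables of size $b_j$, where
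\[
d_j=\Big\lceil\frac{(1+2\varepsilon)L_{j-1}}{\ln2}\Big\rceil,\qquad b_j=\Big\lceil\frac{k_{j-1}}{\ln2}\Big\rceil+1 .
\]
Layer 1 has at most $(1+5\varepsilon)kL/(\ln2)^2+O(k)$ checks. For $j\ge1$, layer $j+1$ has $O(kL_j^{-\varepsilon})$ checks, and these numbers sum to $O(k)$. This gives the stated size when $L_*$ is large.

Let $S_0=S$, and let $S_j$ consist of the nodes of $S_{j-1}$ that are isolated in $S_{j-1}$ by fewer than $s$ checks of layer $j$. By monotonicity, $\Phi_s^j(S)\subseteq S_j$. Layer $j$ is independent of $S_{j-1}$. Condition on $S_{j-1}$, and suppose that $|S_{j-1}|\le k_{j-1}$. In each table, a given node is isolated with probability at least $(1-1/b_j)^{k_{j-1}}\ge1/2$. For large $L_*$,
\[
E|S_j|\le k_0d_j^s2^{-d_j}\le k_0d_j^sL_j^{-1-2\varepsilon}\le k_j/2 .
\]
Changing the checks of one node changes $|S_j|$ by at most $2d_j+1$. For $j<\ell$, the bounded differences inequality gives
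\[
\Pr[|S_j|>k_j]\le\exp\Big(-\frac{k_j^2}{2k_0(2d_j+1)^2}\Big)=\exp(-k^{1-o(1)}).
\]
For $j=\ell$, we have $\Pr[S_\ell\ne\emptyset]\le k_\ell/2\le k^{-\varepsilon}$. A union bound over the $\ell\le\log^*k$ layers proves the first claim.

There are $O(\ln k)$ tables, each of size at least $k/(\ln k)^2$. The probability that some two nodes share $s$ checks is thus at most $n^2k^{-s+o(1)}$, which proves the second claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}(b)]
Take $\varepsilon=\delta/6$. W.h.p.\ $|\K|\le(1+\varepsilon)k$. For the Genie, use Lemma \ref{layers} with $s=1$.

For SBB, take an integer $s>2C$. Suppose that at least $s$ checks isolate $v$ among the unverified nodes of $\K$. These are exactly the checks whose residual is the value of $v$. No other node is adjacent to all of them, so the equal-checks rule verifies $v$. The unverified part of $\K$ after $j$ iterations is therefore contained in $\Phi_s^j(\K)$.
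\end{IEEEproof}

\medskip
\textit{\textbf{A.3. Graphs for XH}}

\begin{IEEEproof}[Proof of Theorem \ref{xh}(b)]
Use $d=\lceil8R\rceil$ tables of size $b=\lceil64k\rceil$. For large $k$ this is at most $600kR$ checks. Choose $R_0$ so that $d\ge\max\{12,4C+1\}$. Since $\ell\ge2$, we have $2^d=k^{o(1)}$. Condition on $\K$, and assume that $|\K|\le2k$, which holds w.h.p.

The probability that some two nodes share at least $d/2$ checks is at most $n^22^db^{-d/2}\to0$. Assume that no two do. If $\lceil d/2\rceil$ checks of an unverified node $v$ have equal residuals, then they have the same unverified neighbors in $\K$. By our assumption, no node other than $v$ is among these neighbors, so the common residual is the true value of $v$. By induction, XH assigns no wrong value.

Let $S_j$ be the unverified part of $\K$ after $j$ iterations. For $j\ge1$, each $u\in S_j$ shares its check with another node of $S_{j-1}$ in more than $d/2$ tables. Suppose that $v\in S_\ell$. We grow a tree from $v$ in breadth-first order, so that its nodes at depth $i$ lie in $S_{\ell-i}$.

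To process a node $u$ at depth $i<\ell$, go through its tables of the above kind in order, skipping the table through which $u$ was reached. In each one, choose another node $u'\in S_{\ell-i-1}$ that shares the check of $u$, and record an arc from $u$ to $u'$ labeled by the table. If $u'$ is new, it becomes a child of $u$. Otherwise, call the arc \textit{extra}. Stop at the third extra arc, or when all nodes of depth below $\ell$ are processed.

Let the resulting tree have $N$ nodes. Each fully processed node has at least $d/2-3\ge d/4$ children, so at most $4N/d+1$ nodes are processed fully or in part. The shape and labels of the tree are determined by one subset of the tables for each of these nodes. Hence there are at most $2^d16^N(2k)^N$ possible trees. The arcs of a given tree are all present with probability $b^{-(N-1)}$.

If we did not stop at a third extra arc, then $N\ge(d/4)^\ell\ge4\ln k$. The probability that such a tree exists is at most
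\[
2^db\sum_{N\ge4\ln k}2^{-N}\to0 .
\]

Suppose instead that there are three extra arcs. Within one table, each node has at most one outgoing arc, and the head of a tree arc has none. So the cycles within a table are directed, are disjoint, and each consist of at least two extra arcs. There is thus at most one such cycle in all. We can therefore keep two extra arcs that, together with the tree arcs, form a forest in every table. These two arcs can be chosen in at most $(dN^2)^2$ ways, and all $N+1$ arcs are present with probability $b^{-(N+1)}$. The probability of this case is at most
\[
2^dd^2b^{-1}\sum_{N\ge1}N^42^{-N}\to0 .
\]
Hence $S_\ell=\emptyset$ w.h.p.
\end{IEEEproof}

\end{document}
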